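# On manifold data, the kernel Laplacian learns a Schrödinger operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Laplacian of Cabannes, Pillaud-Vivien, Bach and Rudi penalizes the Euclidean gradient of a combination of kernels centered at data points. We ask which operator it estimates when the data lie on a closed submanifold of dimension $m$. As the bandwidth $\sigma$ shrinks, the limit is $\mathcal L+\frac14|H|^2$, where $\mathcal L$ is the intended diffusion operator and $H$ is the mean curvature vector. We prove this for Matérn kernels on smooth manifolds, and for the Gaussian kernel on analytic ones, with roughly $\sigma^{-m}$ to $\sigma^{-2m}$ centers. The extra term destroys the spectral signature of clusters. Moving each center at random by about $\sigma^2$ removes it at no additional cost. At fixed bandwidth, Matérn kernels are inconsistent on every closed manifold, whereas the Gaussian kernel is sensitive to algebraic degree. It fails on every ellipsoid, but succeeds on hypersurfaces such as $x^4+y^4=1$ for all bandwidths outside a discrete set.

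---

Laplacian regularization uses unlabelled data to decide which functions are simple. Cabannes, Pillaud-Vivien, Bach and Rudi [1] implement it without a neighborhood graph, by differentiating functions of a reproducing kernel Hilbert space (RKHS). With $n$ points in $\mathbb R^d$, the exact solution involves $n$ kernel functions and their $nd$ derivatives. Their fast algorithm discards the derivatives and keeps $p\le n$ kernels centered at data points.

This method is routinely illustrated on manifolds: concentric circles in [1], spheres in [3]. There, the Euclidean gradient has a normal component, which plays no role in diffusion along the data. A sufficiently rich space of functions can set this component to zero. But a combination of kernels centered at the data is determined by its values at the data, and so is its normal gradient. What, then, does the fast algorithm compute?

**Paper organization.** Section 1 introduces the intended operator and the one that actually appears. Section 2 recalls the estimator, and Section 3 gives its implementation with a small modification. The main results are in Section 4. Proofs are in the appendices.

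**Contributions.** (*i*) We identify the small-bandwidth limit of the algorithm of [1], with error bounds for eigenvalues and eigenfunctions, and show that this limit can hide clusters. (*ii*) We prove that jittering the centers restores the intended limit, without estimating tangent spaces. (*iii*) At fixed bandwidth, we settle consistency for Matérn kernels, and for the Gaussian kernel on a class of algebraic hypersurfaces.

**Related work.** The estimator that keeps all derivatives is spectrally consistent when the data have a Lebesgue density [2]. The fast version is developed in [3], and kernel selection for it in [4]. The analyses in [1, 3] identify the mean squared Euclidean gradient with the quadratic form of the diffusion operator. On a manifold, this identification is the point at issue.

Numerical analysts avoid normal derivatives by projecting on known or estimated tangent spaces [5, 6], or by adding nodes along normals [7, 8]. Our jitter is a version of the second idea that needs no normals. We know of no earlier description of the limit without such a correction.

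Small-bandwidth expansions of kernel integrals are classical [9], and the term $H/2$ is known in the score of a smoothed density [10]. The operator $\nabla_M+H/2$ underlies the "geometric momentum" of quantum mechanics [11], and the spectrum of $-\Delta_M+|H|^2/4$ is studied in [12]. Such expansions concern kernels integrated against a fixed smooth weight. Our main task is to control all combinations of kernels, including those with huge oscillating coefficients.

## 1 Laplacian regularization on a manifold

Let $M\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $1\le m<d$, possibly disconnected. We observe independent inputs $X_1,\dots,X_n$ with law $\rho=\varrho\,dx$, where $dx$ is the volume measure of $M$ and $\varrho$ is smooth and positive. The first $n_\ell$ inputs carry bounded labels $Y_i$, the pairs being i.i.d., and $g_\rho(x)=\mathbb E[Y\mid X=x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$.

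### 1.1 The operators $\mathcal L$ and $\mathcal W$

On $M$, the Euclidean gradient splits into tangential and normal parts, $\nabla=\nabla_M+\nabla^\perp$. Let $H$ be the trace of the second fundamental form $\mathrm{II}$, so that $|H|=m/r$ on a sphere of radius $r$. Define
$$
\mathcal L=-\varrho^{-1}\operatorname{div}_M(\varrho\nabla_M\,\cdot\,),\qquad \mathcal W=\mathcal L+\tfrac14|H|^2 .
$$
Both operators have compact resolvent. We write $\omega_1(\mathcal A)\le\omega_2(\mathcal A)\le\cdots$ for the eigenvalues of $\mathcal A\in\{\mathcal L,\mathcal W\}$.

### 1.2 Drawbacks of the curvature term

The null space of $\mathcal L$ is spanned by the indicators of the components of $M$. This is why a few labels per cluster can suffice, and why clusters can be counted from a spectral gap. Both properties are lost with $\mathcal W$.

**Proposition 1.** *We always have $\omega_1(\mathcal W)>0$. Suppose in addition that $\varrho$ is constant on each component.*

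1. *For every $j$, $\omega_{j+1}(\mathcal W)\le(1+4/m)\,\omega_j(\mathcal W)$, however far apart the components are.*
2. *If $M\subset\mathbb R^{m+1}$ consists of two disjoint spheres of radii $1$ and $2$, the first $2^{m-1}$ eigenfunctions of $\mathcal W$ vanish on the smaller sphere.*

The first item follows directly from an inequality of [12]. In the second, two eigenfunctions of $\mathcal L$ describe the clusters exactly, while a spectral cut-off based on $\mathcal W$ needs exponentially many before it sees one of them.

## 2 Spectral filtering with the kernel Laplacian

We use the kernel $k(x,y)=k_y(x)=\sigma^{-m}\phi((x-y)/\sigma)$, with RKHS $\mathcal H$, where
$$
\phi(z)\propto e^{-|z|^2/2}\quad\text{(Gaussian)}\qquad\text{or}\qquad \phi(z)\propto|z|^\nu K_\nu(|z|),\ \ \nu>2\quad\text{(Matérn)}.
$$
We normalize $\phi$ to have integral one on $m$-planes through the origin. This only rescales the parameter $\mu$ below: under the convention $k(x,x)=1$, it would be $\mu\sigma^m/\phi(0)$.

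Given centers $Z_1,\dots,Z_p$, let $V=\operatorname{Span}\{k_{Z_i}\}_{i\le p}$. For $\mu>0$, let $\hat\omega_1\le\hat\omega_2\le\cdots$ be the min-max values on $V$ of
$$
\frac{n^{-1}\sum_{i\le n}|\nabla f(X_i)|^2+\mu\|f\|_{\mathcal H}^2}{n^{-1}\sum_{i\le n}f(X_i)^2}.
$$
Let $\hat e_j$ be corresponding eigenfunctions, normalized by $\|\hat e_j\|=1$. For a fixed $\lambda>0$, the semi-supervised estimate is
$$
\hat g=\operatorname*{arg\,min}_{f\in V}\ \frac1n\sum_{i\le n}\big(f(X_i)^2+\lambda|\nabla f(X_i)|^2\big)+\lambda\mu\|f\|_{\mathcal H}^2-\frac2{n_\ell}\sum_{i\le n_\ell}Y_if(X_i).
$$

**Example 1 (Unit circle).** Averaging Gaussian kernels over the unit circle against $\cos(l\theta)$ gives a multiple of $e^{-r^2/2\sigma^2}I_l(r/\sigma^2)\cos(l\theta)$, where $I_l$ is the modified Bessel function. At $r=1$, its radial derivative is its value times $\sigma^{-2}\big((I_l'/I_l)(\sigma^{-2})-1\big)$. This factor tends to $-1/2$ as $\sigma\to0$, so $\|\nabla f\|^2/\|f\|^2$ tends to $l^2+1/4$. The corresponding eigenvalue of $\mathcal L$ is $l^2$.

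## 3 Implementation

**Algorithm 1.**

1. For $i\le p$, take either *data centers* $Z_i=X_i$ or *jittered centers* $Z_i=X_i+\sigma^2U_i$. The $U_i$ are uniform in the unit ball of $\mathbb R^d$, independent of each other and of the data.
2. Build the $p\times p$ matrices
$$\hat\Sigma_{ab}=\frac1n\sum_{i\le n}k_{Z_a}(X_i)k_{Z_b}(X_i),\quad \hat L_{ab}=\frac1n\sum_{i\le n}\nabla k_{Z_a}(X_i)\cdot\nabla k_{Z_b}(X_i),\quad K_{ab}=k(Z_a,Z_b).$$
3. Solve the generalized eigenvalue problem for $(\hat\Sigma,\hat L+\mu K)$. Its eigenvalues are the $1/\hat\omega_j$.
4. Return $\hat g=\sum_ac_ak_{Z_a}$, where $(\hat\Sigma+\lambda\hat L+\lambda\mu K)c=\big(n_\ell^{-1}\sum_{i\le n_\ell}Y_ik_{Z_a}(X_i)\big)_a$.

With data centers, this is Algorithm 1 of [1] with the Tikhonov filter. Jittering moves only the centers, and by much less than the bandwidth. Both versions take $O(p^2nd)$ operations.

## 4 Statistical analysis

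The convergence rates of [1] let $\lambda$ tend to zero, so they do not identify the operator behind the penalty. Their low-rank step also uses an inequality $L\preceq c\Sigma^a$ with $a>0$, between the gradient and covariance operators on $\mathcal H$. This forces every $f\in\mathcal H$ that vanishes on $M$ to have zero gradient there, which is already false on a circle. We therefore work under different assumptions.

### 4.1 Shrinking bandwidth

Let $\sigma\to0$, with $\mu$, $p$, $n$ and $n_\ell$ depending on $\sigma$. Fix $\epsilon\in(0,1]$ and $\beta>0$.

**Assumption 1 (Parameters).** We have $\sigma^\beta\le\mu\to0$ and $p\le n$.

- For the Gaussian kernel, $p\ge\sigma^{-m-\epsilon}$, and we set $B=\sigma^{-m-\epsilon/2}$.
- For a Matérn kernel, $p\ge\sigma^{-2m-\epsilon}$, and we set $B=\sigma^{-m-2}/\mu$.

Moreover, $\delta:=\sqrt{B\log(1/\sigma)/n}\to0$. This is automatic in the Gaussian case.

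**Assumption 2 (Gaussian kernel with data centers).** If the kernel is Gaussian, then $M$ and $\varrho$ are real analytic and $p\le\sigma^{-2m+\epsilon}$.

For example, on analytic data both assumptions hold for the Gaussian kernel with $p=n$, $\sigma=n^{-\alpha}$, $\frac1{2m}<\alpha<\frac1m$, and regularization $1/n$ in the convention $k(x,x)=1$.

We say that the algorithm *learns $\mathcal A$ with accuracy $\eta$* if both of the following hold.

- For each $j$ there is $C$ such that, for small $\sigma$, with probability at least $1-C\sigma$,
$$|\hat\omega_j-\omega_j(\mathcal A)|+\operatorname{dist}_{L^2(\rho)}\big(\hat e_j,\ker(\mathcal A-\omega_j(\mathcal A))\big)\le C\eta .$$
- If $n_\ell/B\to\infty$, then $\|\hat g-(I+\lambda\mathcal A)^{-1}g_\rho\|\to0$ in probability.

**Theorem 1 (Data centers).** *Under Assumptions 1 and 2, the algorithm with data centers learns $\mathcal W=\mathcal L+\frac14|H|^2$ with accuracy $\sigma^2+\sqrt\mu+\delta$.*

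**Theorem 2 (Jittered centers).** *Under Assumption 1, the algorithm with jittered centers learns $\mathcal L$ with accuracy $\sigma^2+\sqrt\mu+\delta$. For the Gaussian kernel, the term $\sigma^2$ can be omitted.*

The limit in Theorem 1 is the same for all our kernels, and by Proposition 1 it always differs from $\mathcal L$. In Theorem 2, take the Gaussian kernel with $p=\lceil n^s\rceil$, $\sigma=n^{-s/(m+1)}$ and $\mu=1/n$, for any $s\in(0,1)$. The error is then $O(n^{-(1-s)/2})$, at cost $O(n^{1+2s}d)$. Thus the dimension-free exponents sought in [1] are available on manifolds, with constants that depend on $s$, $d$ and the distribution.

The upper bound on $p$ in Assumption 2 cannot simply be deleted. However, if a small ridge is added to $K$, Theorem 1 holds for the Gaussian kernel on every smooth $M$, with any polynomial upper bound on $p$. Both facts are proved in Appendix B.5.

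### 4.2 Fixed bandwidth

Now fix $\sigma$ and use data centers. Let $p,n\to\infty$ and $\mu\to0$ with $\mu\sqrt n\to\infty$. Call the algorithm *consistent* if $\hat\omega_j\to\omega_j(\mathcal L)$ in probability for every $j$.

**Theorem 3.** *Each $\hat\omega_j$ converges in probability to a limit $\omega_j^\sigma\ge\omega_j(\mathcal L)$.*

1. *With a Matérn kernel, the algorithm is inconsistent for every $M$, $\varrho$ and $\sigma$.*
2. *Take the Gaussian kernel. Let $M=\{P=0\}$ be connected, where $P$ is a real polynomial, irreducible over $\mathbb C$. Assume that $\nabla P\ne0$ on $M$ and that the top-degree part of $P$ is positive away from the origin, so that $\deg P$ is even.*
   - *If $\deg P=2$, that is, if $M$ is an ellipsoid, then $\omega_1^\sigma>0$ for every $\sigma$. The algorithm is inconsistent.*
   - *If $\deg P\ge4$, the algorithm is consistent for every $\sigma$ outside a set that is finite or a sequence tending to zero.*

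The reason for this dichotomy is that Gaussians centered on $\{P=0\}$, after multiplication by a common factor, solve the equation $P(\sigma^2\partial)F=0$. A second-order elliptic equation lets one prescribe boundary values only. From order four on, one can also prescribe the normal derivative.

On the curve $x^4+y^4=1$ with uniform density, Theorems 1 and 3 both apply. The operator learned thus depends on the order in which the limits are taken.

## 5 Conclusion

On a manifold, centering the kernels at the data can change the operator being estimated. At small bandwidth it adds the potential $|H|^2/4$, which can hide the clusters that Laplacian regularization is meant to exploit. Jittering the centers removes this potential.

Our results are asymptotic and concern data lying exactly on $M$. We have not treated noisy inputs, and we do not know whether the exponent $2m$ in Assumption 2 is optimal.

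## Appendix A. Central operators

In Appendices A and B, $\sigma$ is small. Constants $C,c>0$ may depend on all fixed objects, including test functions, but not on $\sigma,\mu,p,n,n_\ell$.

### A.1 The spectrum of $\mathcal W$

*Proof of Proposition 1.* A nonzero element of $\ker\mathcal W$ is locally constant and is supported on components where $H=0$. On such a component the coordinate functions would be harmonic, hence constant, which is impossible.

For connected $M$, Corollary 2.1 of [12] states that the eigenvalues of $-\Delta_M+|H|^2/4$ satisfy
$$\omega_{j+1}\le\Big(1+\frac4m\Big)\frac1j\sum_{i\le j}\omega_i\le\Big(1+\frac4m\Big)\omega_j .$$
In general, take a component that has $\omega_j(\mathcal W)$ as an eigenvalue. Its next larger eigenvalue is at most $(1+4/m)\omega_j(\mathcal W)$, which proves item 1.

On a sphere of radius $r$, harmonics of degree $l$ have eigenvalue $(l(l+m-1)+m^2/4)/r^2$. For $r=2$ and $l\le m/2$, this is less than $m^2/4$, the lowest eigenvalue for $r=1$. Multilinear monomials are harmonic, so there are at least $\sum_{l\le m/2}\binom{m+1}{l}\ge2^{m-1}$ independent harmonics of these degrees. ∎

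### A.2 Layer potentials

For a function $u$ and a normal vector field $b$ on $M$, define on $\mathbb R^d$
$$
\mathsf Su(x)=\int_Mk(x,y)u(y)\,dy,\qquad \mathsf Db(x)=\int_Mb(y)\cdot\nabla_yk(x,y)\,dy .
$$
A family of functions or fields on $M$, indexed by $\sigma$, is *tame* if it is bounded in every $C^N(M)$. We write $O_t(\sigma^s)$ for $\sigma^s$ times a tame family.

When $M$ is analytic, a family is *analytically tame* if it has the form $v'+v''$, where $\|v''\|_\infty\le Ce^{-c/\sigma^2}$ and $v'$ extends holomorphically, with a uniform bound, to a fixed neighborhood of $M$ in $\mathbb C^d$.

**Lemma 2 (Expansions).** *There is $\gamma>0$ such that, for tame $u$ and tame normal $b$, we have on $M$*
$$
\mathsf Su=u+O_t(\sigma^2),\qquad \mathsf Db=\tfrac12H\cdot b+O_t(\sigma^2),\tag{1}
$$
$$
\nabla^\perp\mathsf Su=\tfrac12uH+O_t(\sigma^2),\qquad \sigma^2\nabla^\perp\mathsf Db=\gamma b+O_t(\sigma^2).\tag{2}
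$$
*Suppose instead that the kernel is Gaussian, $M$ is analytic, $u$ is analytically tame and $b$ is a fixed analytic normal field. Then the remainders in (1) are $\sigma^2$ times analytically tame families.*

*Proof.* Define radial functions $\psi,\chi$ by $\nabla\phi=-z\psi$ and $\nabla\psi=-z\chi$. They are positive, bounded and exponentially decaying. Integration by parts gives $\int_{\mathbb R^m}z_1^2\psi=1$. Put $\gamma=\int_{\mathbb R^m}\psi$.

Near $x$, write $M$ as a graph $y=x+t+G(x,t)$ over $T_xM$, identified with $\mathbb R^m$ by a local orthonormal frame. Taylor's formula gives $|y-x|^2=t^\top Q(x,t)t$, with $Q$ smooth and symmetric and $Q(x,0)=I$. In the coordinate $z=Q^{1/2}t$, we have $|y-x|=|z|$ and $dy=\mathrm J(x,z)\,dz$, with $\mathrm J(x,0)=1$. With $\perp$ denoting the normal projection at $x$,
$$
(y-x)^\perp=\tfrac12\mathrm{II}_x(z,z)+O(|z|^3),\qquad (x-y)\cdot b(y)=\tfrac12\mathrm{II}_x(z,z)\cdot b(x)+O(|z|^3).
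$$

Insert a smooth cutoff in $|x-y|$. The part away from the diagonal is $O_t(\sigma^N)$ for every $N$. The remaining integrals have the following form, with $\theta$ radial and $F$ uniformly smooth:
$$
\int\sigma^{-m}\theta(z/\sigma)F(x,z)\,dz=F(x,0)\int\theta+\frac{\sigma^2}2\Delta_zF(x,0)\int z_1^2\theta+O_t(\sigma^4).\tag{3}
$$
This is Taylor's formula, since odd moments vanish. Derivatives in $x$ fall on $F$ only. We apply it with the following choices, omitting the cutoff:

| Quantity | $\theta$ | $F/\mathrm J$ |
|---|---|---|
| $\mathsf Su$ | $\phi$ | $u(y)$ |
| $\sigma^2\mathsf Db$ | $\psi$ | $(x-y)\cdot b(y)$ |
| $\sigma^2\nabla^\perp\mathsf Su$ | $\psi$ | $(y-x)^\perp u(y)$ |
| $T_1$ | $\psi$ | $b(y)^\perp$ |
| $T_2$ | $\chi$ | $((x-y)\cdot b(y))\,(x-y)^\perp$ |

Here $\sigma^2\nabla^\perp\mathsf Db=T_1-\sigma^{-2}T_2$. In the last row $F=O(|z|^4)$, so $T_2=O_t(\sigma^4)$. This proves (1) and (2).

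In the analytic case, use a sharp cutoff at a small fixed distance $r_0$. The far part is $O(e^{-c/\sigma^2})$. So is the image under $\mathsf S$ of the exponentially small part of $u$. Negative powers of $\sigma$ are absorbed by decreasing $c$.

For the rest, $F(x,z)$ and its first four $z$-derivatives are holomorphic and uniformly bounded in $x$, on a fixed complex neighborhood in each of finitely many charts, for real $|z|\le r_0$. Truncation changes the Gaussian moments by $O(e^{-c/\sigma^2})$. Hence the remainder in (3) is holomorphic and $O(\sigma^4)$ on these neighborhoods. Composing it with the nearest-point projection onto $M$, which is analytic, extends it to a fixed neighborhood in $\mathbb C^d$. ∎

## Appendix B. Consistency analysis

### B.1 Sketch of the proof

On $\mathcal H$, define
$$a(f,g)=\langle f,g\rangle+\lambda\langle\nabla f,\nabla g\rangle+\lambda\mu\langle f,g\rangle_{\mathcal H},\qquad\|f\|_a^2=a(f,f).$$
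Let $\hat a$ and $\langle\cdot,\cdot\rangle_n$ be the versions of $a$ and $\langle\cdot,\cdot\rangle$ with the empirical measure in place of $\rho$. Assumption 1 gives $\|f\|_{\mathcal H}\le C\sigma^{-\beta/2}\|f\|_a$.

We first compare $\hat a$ with $a$, and show that $V$ approximates layer potentials. Data centers give $\mathsf Su$, whose normal gradient is close to $uH/2$. Jittered centers also give $\sigma^2\mathsf Db$, which can cancel this gradient.

The main step is Proposition 7: with data centers, every $f\in V$ satisfies $\nabla^\perp f\approx fH/2$ in a weak sense. A compactness argument then yields spectral convergence.

### B.2 Probabilistic inequalities

Assumption 1 is in force throughout. Set $\tau=\sigma^{1+\epsilon/(2m)}$ for the Gaussian kernel and $\tau=\sigma^2$ for Matérn kernels. In both cases, $\sigma^2\le\tau\le\sigma$ and $p\tau^m\ge\sigma^{-\epsilon/2}$.

**Lemma 3 (Operator concentration).** *For $f\in\mathcal H$ and $x\in M$, we have $f(x)^2+|\nabla f(x)|^2\le CB\|f\|_a^2$. With probability at least $1-\sigma$, for all $f,g\in\mathcal H$,*
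$$
|\langle f,g\rangle_n-\langle f,g\rangle|+|\hat a(f,g)-a(f,g)|\le C\delta\|f\|_a\|g\|_a.\tag{4}
$$

*Proof.* The reproducing property gives $|\partial^\alpha f|\le C\sigma^{-m/2-|\alpha|}\|f\|_{\mathcal H}$, for $|\alpha|\le1$ in the Matérn case and for all $\alpha$ in the Gaussian case. This proves the pointwise bound for Matérn kernels.

For the Gaussian kernel, comparison with a Taylor polynomial on a ball of radius $\tau$ gives
$$\|g\|_{L^\infty(M)}\le C\big(\tau^{-m/2}\|g\|+\tau^N\|g\|_{C^N(M)}\big).$$
Apply this to $f$ and to each $\partial_if$. We have $\tau^{-m}=B$. The last term is at most $C(\tau/\sigma)^N\sigma^{-1-(m+\beta)/2}\|f\|_a$, which is at most $C\|f\|_a$ for large $N$.

On the Hilbert space $(\mathcal H,a)$, the forms $f(X)^2$ and $\lambda|\nabla f(X)|^2$ are therefore represented by positive random operators $\xi$ with $\operatorname{Tr}\xi\le CB$ and $\mathbb E\xi\preceq I$. For such operators, Bernstein's inequality with intrinsic dimension [13, Theorem 7.7.1], applied to finite-dimensional compressions, gives
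$$\mathbb P\Big(\big\|n^{-1}\textstyle\sum_i\xi_i-\mathbb E\xi\big\|_{\rm op}>t\Big)\le CB\,e^{-cnt^2/B},\qquad0<t\le1 .$$
Since $\log B\le C\log(1/\sigma)$, we may take $t=C\delta$. ∎

As (4) holds on all of $\mathcal H$, the dependence of $V$ on the data is harmless. The next lemma uses the discretization of potentials by local polynomial reproduction [14, 15], adapted to thin cells around $M$.

**Lemma 4 (Low-rank approximation).** *Let $u$ and the normal field $b$ be tame, with $b=0$ in the case of data centers. Let $N=2$ for Matérn kernels, and let $N$ be arbitrary for the Gaussian kernel. With probability at least $1-\sigma$, there is $f=\sum_iw_ik_{Z_i}$ such that*
$$
\|f-\mathsf Su-\sigma^2\mathsf Db\|_{C^1(\mathbb R^d)}\le C\sigma^N,\qquad \sum_i|w_i|+\|f\|_{\mathcal H}\le C .
$$

*Proof.* Take a maximal $\tau$-separated set $(y_\alpha)$ in $M$, and partition $M$ into cells $M_\alpha$ within distance $\tau$ of $y_\alpha$. With $G$ as in Lemma 2, use the coordinates
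$$\Theta_\alpha(s,t)=y_\alpha+\tau s+G(y_\alpha,\tau s)+\sigma^2t,\qquad |s|\le1,\ |t|\le\tfrac12,$$
where $s$ is tangent and $t$ is normal at $y_\alpha$. For data centers, drop the variable $t$ throughout.

A jittered center has density at least $c\sigma^{2(m-d)}$ within distance $\sigma^2/2$ of $M$. So for both kinds of centers, the density in these coordinates is at least $c\tau^m$.

Fix $q\ge1$ and a unisolvent set for polynomials of degree less than $q$, in the interior of the coordinate domain. Surround its points by small disjoint balls, such that any choice of one point per ball has uniformly bounded Lagrange polynomials. With probability at least $1-C\tau^{-m}e^{-cp\tau^m}\ge1-\sigma$, every ball for every $\alpha$ contains a center. Choose one in each, and let $I_\alpha$ be polynomial interpolation at these centers in the coordinates $\Theta_\alpha$.

Let $\Lambda_\alpha g=\int_{M_\alpha}(ug+\sigma^2b\cdot\nabla g)\,dy$. Since $\sigma^2\le\tau$, we have $|\Lambda_\alpha g|\le C\tau^m\|g\circ\Theta_\alpha\|_{C^1}$. Thus $\Lambda_\alpha I_\alpha$ is a combination of evaluations at centers within $C\tau$ of $y_\alpha$, with total absolute weight at most $C\tau^m$. By Taylor's formula,
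$$|\Lambda_\alpha(g-I_\alpha g)|\le C\tau^{m+q}\|g\|_{C^q(\{|y-y_\alpha|\le C\tau\})}.$$

Define the weights by $\sum_\alpha\Lambda_\alpha I_\alpha g=\sum_iw_ig(Z_i)$, so that $\sum_i|w_i|\le C$. Apply the last estimate to $g=k(x,\cdot)$ and $g=\partial_{x_j}k(x,\cdot)$. Their local $C^q$ norms are at most $C\sigma^{-m-q-1}e^{-c|x-y_\alpha|/\sigma}$. Here $q$ is arbitrary for the Gaussian kernel, and $q=3$ is allowed for Matérn kernels because $\nu>2$ implies $\phi\in C^4$.

Uniformly in $x\in\mathbb R^d$, we have $\sum_\alpha(\tau/\sigma)^me^{-c|x-y_\alpha|/\sigma}\le C$. The $C^1$ error is therefore at most $C(\tau/\sigma)^q/\sigma$, which is at most $C\sigma^N$ for a suitable $q$. The same sum gives $\|f\|_\infty\le C$. Hence $\|f\|_{\mathcal H}^2=\sum_iw_if(Z_i)\le C$. ∎

**Lemma 5 (Size of the coefficients).** *Take the Gaussian kernel and $p\le\sigma^{-2m+\epsilon}$. With probability at least $1-C\sigma$, every $f=\sum_{i\le p}c_ik_{X_i}$ satisfies $\sum_i|c_i|\le e^{o(\sigma^{-2})}\|f\|_{\mathcal H}$, with a deterministic exponent.*

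*Proof.* Let $r=\sigma^{2-\epsilon/m}$, so that $pr^m\le1$, and let $L=\lceil\log(1/\sigma)\rceil$. Outside an event of probability $Cp^2\sigma^{5m}+pC^L/L!\le C\sigma$, the centers are $\sigma^5$-separated and each has fewer than $L$ others within distance $r$. Greedy coloring then splits them into $L$ classes, each $r$-separated.

Let $\mathcal H'$ be the RKHS of $e^{-|x-y|^2/2t^2}$, where $t^2=2L\sigma^2\ge r^2$. On an $r/2$-separated set, its Gram matrix has smallest eigenvalue at least $ce^{-Ct^2/r^2}$ [16, Corollary 12.4]. On two points at distance at least $\sigma^5$, the smallest eigenvalue is at least $\sigma^9$.

Fix $i$ and a class. At most one point of the class is at distance less than $r/2$ from $X_i$. By the two eigenvalue bounds, there are two functions of $\mathcal H'$, both equal to $1$ at $X_i$, with the following properties.

- The first vanishes at the points of the class at distance at least $r/2$ from $X_i$, and has norm at most $Ce^{Ct^2/r^2}$.
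- The second vanishes at the remaining point, if there is one other than $X_i$, and has norm at most $\sigma^{-5}$.

Let $f_i$ be the product of these $2L$ functions over all classes. Then $f_i(X_j)=\mathbf 1_{i=j}$ for $j\le p$. A product of RKHS functions lies in the RKHS of the product kernel, with norm at most the product of the norms [17]. Here the product kernel is $e^{-|x-y|^2/2\sigma^2}$, so
$$\log\|f_i\|_{\mathcal H}\le CL^2\big(\sigma^{-2+2\epsilon/m}+1\big)=o(\sigma^{-2}).$$
Finally, $c_i=\langle f,f_i\rangle_{\mathcal H}$ and $\log p=o(\sigma^{-2})$. ∎

### B.3 The normal gradient with data centers

In this subsection we use data centers and Assumption 2. In the Gaussian case, we work on the event of Lemma 5, and "tame" means "analytically tame".

**Lemma 6.** *If $v$ is tame, every $f=\sum_ic_ik_{X_i}\in V$ satisfies $|\sum_ic_iv(X_i)|\le C\sigma^{-d}\|f\|_{\mathcal H}$.*

*Proof.* For $g\in\mathcal H$, we have $\sum_ic_ig(X_i)=\langle f,g\rangle_{\mathcal H}$. For a Matérn kernel,
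$$\|g\|_{\mathcal H}^2=c\,\sigma^{m-d}\int|\mathcal Fg(\xi)|^2(1+\sigma^2|\xi|^2)^{\nu+d/2}\,d\xi .$$
It suffices to let $g$ be an extension of $v$ with fixed compact support and uniformly bounded derivatives.

For the Gaussian kernel, the complexification of $\mathcal H$ consists of the entire functions for which
$$\|g\|_{\mathcal H}^2=c\,\sigma^{m-2d}\int_{\mathbb C^d}|g(z)|^2e^{-2|\operatorname{Im}z|^2/\sigma^2}dz$$
is finite [18, Section 4.4]. Write $v=v'+v''$ as in the definition, with $v'$ bounded and holomorphic on $U\supset M$.

Take $\zeta\in C_c^\infty(U)$ equal to $1$ on a neighborhood $U'$ of $M$. Take a nonnegative $\vartheta\in C_c^\infty(U')$, equal to a constant $\vartheta_0>0$ near $M$. If $\vartheta$ is small enough in $C^2$, the weight
$$\varphi=(2|\operatorname{Im}z|^2-\vartheta)/\sigma^2$$
has complex Hessian at least $1/(2\sigma^2)$. Hörmander's $L^2$ estimate [19, Lemma 4.4.1] then gives a solution of $\bar\partial w=v'\bar\partial\zeta$ on $\mathbb C^d$ with
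$$\int|w|^2e^{-\varphi}\le C\sigma^2\int|v'\bar\partial\zeta|^2e^{-\varphi}\le C .$$
The last inequality holds because $\vartheta=0$ on the support of $\bar\partial\zeta$.

The function $g=\zeta v'-w$ is entire, and $\|g\|_{\mathcal H}\le C\sigma^{-d}$ because $\vartheta\ge0$. Since $w$ is holomorphic on $U'$, the mean value inequality on balls of radius $\sigma$ gives $|w|^2\le C\sigma^{-2d}e^{-\vartheta_0/\sigma^2}$ on $M$. Thus $|v-g|\le Ce^{-c/\sigma^2}$ on $M$, and
$$\Big|\sum_ic_iv(X_i)\Big|\le C\sigma^{-d}\|f\|_{\mathcal H}+Ce^{-c/\sigma^2}\sum_i|c_i| .$$
Lemma 5 bounds the last term. ∎

**Proposition 7 (Forced normal gradient).** *Let $b$ be a fixed smooth normal field, analytic in the Gaussian case. Then, for all $f\in V$,*
$$
\Big|\int_Mb\cdot\big(\nabla f-\tfrac12fH\big)\,dx\Big|\le C\sigma^2\|f\|_a .
$$

*Proof.* Regard $\mathsf S$ and $\mathsf D$ as operators on $M$. Choose an integer $N$ with $2N\ge d+\beta/2+2$, and set
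$$w=\sum_{i=0}^{N-1}(I-\mathsf S)^i\,\mathsf Db .$$
By (1), $w=\frac12H\cdot b+O(\sigma^2)$ uniformly, and $\mathsf Db-\mathsf Sw=(I-\mathsf S)^N\mathsf Db=\sigma^{2N}v$ with $v$ tame. For $f=\sum_ic_ik_{X_i}$, the symmetry of $k$ gives
$$\int_M(b\cdot\nabla f-wf)\,dx=\sum_ic_i(\mathsf Db-\mathsf Sw)(X_i)=\sigma^{2N}\sum_ic_iv(X_i).$$
The second equality is where we use that the centers lie on $M$. By Lemma 6, the right side is at most $C\sigma^{2N-d-\beta/2}\|f\|_a$ in absolute value. Replacing $w$ by $\frac12H\cdot b$ costs at most $C\sigma^2\|f\|$. ∎

### B.4 Ending the proofs of Theorems 1 and 2

Let $\mathcal A=\mathcal W$ for data centers and $\mathcal A=\mathcal L$ for jittered centers. Let $\eta$ be the accuracy claimed in the corresponding theorem.

**Proposition 8 (Approximate eigenfunctions).** *Let $\mathcal Au=\omega u$. With probability at least $1-C\sigma$, there is $f_u\in V$ with $\|f_u-u\|\le C\eta$ and*
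$$
|a(f_u,f)-(1+\lambda\omega)\langle u,f\rangle|\le C\eta\|f\|_a\qquad\text{for all }f\in V.\tag{5}
$$

*Proof.* By elliptic regularity, $u$ is smooth, and it is analytic when $M$ and $\varrho$ are.

*Data centers.* Let $f_u$ be the approximation of $\mathsf Su$ given by Lemma 4 with $N=2$. By Lemma 2, uniformly on $M$,
$$f_u=u+O(\sigma^2),\qquad\nabla f_u=\nabla_Mu+\tfrac12uH+O(\sigma^2).$$
Integration by parts, and Proposition 7 with $b=\frac12\varrho uH$, give
$$\langle\nabla f_u,\nabla f\rangle=\langle\mathcal Lu,f\rangle+\big\langle\tfrac14|H|^2u,f\big\rangle+O(\sigma^2)\|f\|_a=\omega\langle u,f\rangle+O(\sigma^2)\|f\|_a .$$

*Jittered centers.* For $F=\mathsf Sv+\sigma^2\mathsf Db$, put $\mathsf T(v,b)=(F|_M,\nabla^\perp F)$. By Lemma 2, $\mathsf T$ differs on tame families by $O_t(\sigma^2)$ from the invertible map
$$\mathsf T_0(v,b)=(v,\tfrac12vH+\gamma b).$$
Hence the pair
$$(v,b)=\mathsf T_0^{-1}\sum_{i=0}^{N-1}(I-\mathsf T\mathsf T_0^{-1})^i(u,0)\tag{6}$$
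is tame and satisfies $\mathsf T(v,b)=(u,0)+O_t(\sigma^{2N})$. Lemma 4 provides $f_u\in V$ with $f_u=u+O(\sigma^N)$ and $\nabla f_u=\nabla_Mu+O(\sigma^N)$ on $M$. Therefore
$$\langle\nabla f_u,\nabla f\rangle=\omega\langle u,f\rangle+O(\sigma^N)\|f\|_a .$$
Take $N=2$ for Matérn kernels. For the Gaussian kernel take $N\ge\beta/2$, so that $\sigma^N\le\sqrt\mu$.

In both cases $\|f_u\|_{\mathcal H}\le C$, so $\mu|\langle f_u,f\rangle_{\mathcal H}|\le C\sqrt\mu\,\|f\|_a$. Adding the three terms of $a$ proves (5). ∎

**The resolvent.** For $g\in L^2(\rho)$, define $Rg\in V$ by $a(Rg,f)=\langle g,f\rangle$ for all $f\in V$. Then $\|Rg\|_a\le\|g\|$. As an operator on $L^2(\rho)$, $R$ is self-adjoint and positive. Since $|\nabla f|\ge|\nabla_Mf|$,
$$\langle g,Rg\rangle=\sup_{f\in V}\big(2\langle g,f\rangle-a(f,f)\big)\le\langle g,(I+\lambda\mathcal L)^{-1}g\rangle.\tag{7}$$
By (5), $\|f_u-(1+\lambda\omega)Ru\|_a\le C\eta$. Hence $\|Ru-(I+\lambda\mathcal A)^{-1}u\|\le C\eta$.

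Let $\Pi$ be the projection on the first $J$ eigenfunctions of $\mathcal A$, and let $\Pi'=I-\Pi$. Apply the last estimate to each of these eigenfunctions. With probability at least $1-C_J\sigma$,
$$\|R-R_0\|_{\rm op}\le C_J\eta,\qquad R_0:=(I+\lambda\mathcal A)^{-1}\Pi+\Pi'R\,\Pi'.\tag{8}$$
By (7), the second block of $R_0$ has norm at most $\varepsilon_J:=\|\Pi'(I+\lambda\mathcal L)^{-1}\Pi'\|_{\rm op}$. This number does not depend on $\sigma$, and tends to zero as $J\to\infty$ by compactness. Letting $\sigma\to0$ and then $J\to\infty$ shows that $R\to(I+\lambda\mathcal A)^{-1}$ in operator norm, in probability.

**Eigenvalues.** Put $\kappa_j=(1+\lambda\omega_j(\mathcal A))^{-1}$ and $\hat\kappa_j=(1+\lambda\hat\omega_j)^{-1}$. Fix $J\ge j$ with $\varepsilon_J\le\kappa_j/2$. The $j$-th largest eigenvalue of $R_0$ is then $\kappa_j$. Its eigenspace lies in $\ker(\mathcal A-\omega_j(\mathcal A))$, and its distance to the rest of the spectrum of $R_0$ is bounded below independently of $\sigma$.

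The positive eigenvalues of $R$ are the positive max-min values of $\|f\|^2/a(f,f)$ on $V$. The $\hat\kappa_i$ are the max-min values of $\langle f,f\rangle_n/\hat a(f,f)$. By (4), these two quotients differ by at most $C\delta$. Together with (8) and Weyl's inequality, this gives $|\hat\kappa_j-\kappa_j|\le C\eta$, and so $|\hat\omega_j-\omega_j(\mathcal A)|\le C\eta$.

**Eigenfunctions.** The same comparison gives $\|\hat e_j\|^2/\|\hat e_j\|_a^2\ge\kappa_j/2$. So the normalization $\|\hat e_j\|=1$ is possible, and $\|\hat e_j\|_a\le C$. The equation $\langle\hat e_j,f\rangle_n=\hat\kappa_j\hat a(\hat e_j,f)$ and (4) give $\|R\hat e_j-\hat\kappa_j\hat e_j\|_a\le C\delta$. Hence $\|(R_0-\kappa_j)\hat e_j\|\le C\eta$, and the spectral gap of $R_0$ gives the bound on $\hat e_j$.

**The semi-supervised estimate.** Let $\hat y(f)=n_\ell^{-1}\sum_{i\le n_\ell}Y_if(X_i)-\langle g_\rho,f\rangle$. This is an average of independent centered linear forms on $(\mathcal H,a)$. By Lemma 3, its dual norm satisfies $\mathbb E\|\hat y\|_*^2\le CB/n_\ell$. For $f\in V$,
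$$\hat a(\hat g-Rg_\rho,f)=\hat y(f)+(a-\hat a)(Rg_\rho,f).$$
By (4), $\|\hat g-Rg_\rho\|_a\le C(\|\hat y\|_*+\delta)$, which tends to zero in probability when $n_\ell/B\to\infty$. The convergence of $R$ completes the proofs of Theorems 1 and 2. ∎

### B.5 Two remarks on Assumption 2

**Adding a ridge.** Replace $K$ by $K+I$ in Algorithm 1, which adds $\sum_ic_i^2$ to $\|f\|_{\mathcal H}^2$ on $V$. Then Theorem 1 holds for the Gaussian kernel with smooth $M$ and $\varrho$, provided $p\le\sigma^{-\beta'}$ for some $\beta'$.

Indeed, (4) remains true with the larger norm, and Lemma 4 bounds that norm through $\sum_i|w_i|\le C$. Lemmas 5 and 6 are replaced by
$$\Big|\sum_ic_iv(X_i)\Big|\le\sigma^{-\beta'/2}\|v\|_\infty\Big(\sum_ic_i^2\Big)^{1/2},$$
so Proposition 7 needs only ordinary tameness and a larger $N$. The rest of the proof is unchanged.

**Without a ridge, some bound on $p$ is needed.** Let $M$ be the analytic curve $x^2+(y-e^{1/(2-x)})^2=1$, and let $F$ be an entire function vanishing on it. By analytic continuation, $F(x,e^{1/(2-x)}+\sqrt{1-x^2})=0$ on a punctured neighborhood of $x=2$. The Casorati–Weierstrass theorem gives $F(2,\cdot)=0$. Dividing by $x-2$ and repeating shows that $F=0$.

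Gaussians centered on $M$ therefore span a dense subspace of $\mathcal H$. Take $(v,b)$ from (6) with $u=1$, and let $f=\mathsf Sv+\sigma^2\mathsf Db$. Then $f\to1$ and $\nabla f\to0$ uniformly on $M$, and
$$\|f\|_{\mathcal H}^2=\int_M(vf+\sigma^2b\cdot\nabla f)\,dx\le C.$$
If $p$ grows fast enough as $\sigma\to0$, data centers approximate $f$ within $\sigma^{m+2}$ in $\mathcal H$, with probability tending to one. Then $\hat\omega_1\to0\ne\omega_1(\mathcal W)$.

## Appendix C. Fixed bandwidth

This appendix proves Theorem 3.

### C.1 Existence of the limit

Let $V_M=\operatorname{Span}\{k_y:y\in M\}$. Restriction to $M$ is injective on $V_M$, because $k$ is strictly positive definite. Set
$$\omega_j^\sigma=\inf_{E\subset V_M,\ \dim E=j}\ \max_{f\in E\setminus\{0\}}\frac{\|\nabla f\|^2}{\|f\|^2}\ \ge\ \omega_j(\mathcal L).$$

The empirical covariance and gradient operators on $\mathcal H$ are averages of bounded independent Hilbert–Schmidt operators. Their errors are $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\mu)$, so (4) holds with $o_{\mathbb P}(1)$ in place of $\delta$.

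Thus $(1+\lambda\hat\omega_j)^{-1}$ is within $o_{\mathbb P}(1)$ of the $j$-th max-min value of $\|f\|^2/a(f,f)$ on $V$. That value is at most $(1+\lambda\omega_j^\sigma)^{-1}$. It converges to this bound because $\mu\to0$, the centers almost surely become dense in $M$, and $y\mapsto k_y$ is continuous into $\mathcal H$.

### C.2 Matérn kernels

We first show that $\mathsf S:C^\infty(M)\to C^\infty(M)$ is onto. In local coordinates $s,s'$ near the diagonal, $|x-y|^2=(s-s')^\top Q(s,s')(s-s')$ with $Q$ smooth and positive definite. The Fourier transform of $\phi$ on $\mathbb R^m$ is proportional to $(1+|\xi|^2)^{-\nu-m/2}$, so
$$k(x,y)=c\int_{\mathbb R^m}e^{i(s-s')\cdot\xi}(\det Q)^{-1/2}(1+\sigma^2\xi^\top Q^{-1}\xi)^{-\nu-m/2}\,d\xi .$$
Hence $\mathsf S$ is an elliptic pseudodifferential operator on $M$. It is symmetric, and it is injective because the kernel has a positive Fourier transform on $\mathbb R^d$. By the Fredholm alternative, it is onto.

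Let $b$ be a smooth normal field. The change of variables in Lemma 2 shows that $\mathsf Db$ is smooth on $M$. So $\mathsf Db=\mathsf Sw$ on $M$ for some smooth $w$, which means that
$$\int_Mb\cdot\nabla f\,dx=\int_Mwf\,dx\qquad\text{for all }f\in V_M.\tag{9}$$

Suppose that the algorithm is consistent, and fix $J$ with $\omega_J(\mathcal L)<\omega_{J+1}(\mathcal L)$. Ritz vectors of large enough finite-dimensional subspaces of $V_M$ give a sequence of $L^2(\rho)$-orthonormal systems $f_1,\dots,f_J$ along which
$$\sum_{i\le J}\big(\|\nabla_Mf_i\|^2+\|\nabla^\perp f_i\|^2\big)\to\sum_{i\le J}\omega_i(\mathcal L).$$
By Ky Fan's principle, the tangential terms alone sum to at least the right side. Hence $\nabla^\perp f_i\to0$ in $L^2$. By Rellich's theorem, a subsequence converges in $L^2$ to a minimizing orthonormal system. Such a system spans the same space as the first $J$ eigenfunctions of $\mathcal L$.

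Passing to the limit in (9) shows that $\int_Mwu\,dx=0$ for these eigenfunctions $u$. As $J$ can be arbitrarily large, $w=0$. So $\mathsf Db=0$ on $M$ for every $b$. Since $\psi>0$, this forces $x-y\in T_yM$ for all $x,y\in M$. Then $M$ is a nonempty compact open subset of an affine $m$-plane, which is impossible. ∎

### C.3 The Gaussian kernel in degree at least four

Put $h=\sigma^2$ and $\Omega=\{P<0\}$. By the Jordan–Brouwer theorem, the two components of $\mathbb R^d\setminus M$ are the bounded set $\Omega$ and the unbounded set $\{P>0\}$. We have
$$V_M=e^{-|x|^2/2h}\,\mathcal E,\qquad\mathcal E=\operatorname{Span}\{e^{x\cdot y/h}:y\in M\},$$
and every $F\in\mathcal E$ solves the elliptic equation $P(h\partial)F=0$. The next lemma is a converse, proved by Malgrange's duality argument for exponential solutions.

**Lemma 9.** *If $F\in C^\infty(\overline\Omega)$ solves $P(h\partial)F=0$, then $(F,\nabla F)$ is a uniform limit on $M$ of pairs $(F_l,\nabla F_l)$ with $F_l\in\mathcal E$.*

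*Proof.* Let $T$ be a distribution given by integrating a function and its gradient against finite measures on $M$, and suppose that $T$ annihilates $\mathcal E$. By the Hahn–Banach theorem, it suffices to prove that $T(F)=0$.

The entire function $y\mapsto T(e^{x\cdot y/h})$ vanishes on $M$. Now $M$ is a totally real submanifold of maximal dimension in the regular part of the complex hypersurface $\{P=0\}$. That regular part is connected and dense, because $P$ is irreducible. So the function vanishes on the whole hypersurface, and its quotient by $P$ is entire. By [20, Theorem 7.3.2], this is equivalent to $T=P(-h\partial)U$ for a compactly supported distribution $U$.

By ellipticity, $U$ is analytic off $M$. It therefore vanishes on $\{P>0\}$, and is supported in $\overline\Omega$. Extend $F$ smoothly to $\mathbb R^d$. Then $P(h\partial)F$ vanishes with all its derivatives on the support of $U$. By [20, Theorem 2.3.3], $T(F)=U(P(h\partial)F)=0$. ∎

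Let $\deg P=2r\ge4$, and let $P_i$ be the homogeneous part of degree $i$. Consider
$$h^{-2r}P(h\partial)=\sum_{i=0}^{2r}h^{-i}P_{2r-i}(\partial):\ W_0^{r,2}(\Omega)\to W^{-r,2}(\Omega).$$
The term $i=0$ is invertible by the Plancherel and Lax–Milgram theorems, and the other terms are compact. By the analytic Fredholm theorem, the sum is invertible whenever $1/h$ avoids a closed discrete subset of $\mathbb C$ that does not contain $0$. The excluded bandwidths form a finite set or a sequence tending to zero.

Take any other bandwidth, and let $u\in C^\infty(M)$. Extend $u$ to a smooth function $\tilde u$ on $\mathbb R^d$ with $\nabla^\perp\tilde u=0$ on $M$. Solve
$$P(h\partial)F=0\ \text{ in }\Omega,\qquad F-e^{|x|^2/2h}\tilde u\in W_0^{r,2}(\Omega).$$
By regularity for strongly elliptic Dirichlet problems, $F\in C^\infty(\overline\Omega)$. Since $r\ge2$, the functions $F$ and $e^{|x|^2/2h}\tilde u$ have the same values and gradients on $M$.

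By Lemma 9, $(u,\nabla_Mu)$ is a uniform limit on $M$ of pairs $(f,\nabla f)$ with $f\in V_M$. Applying this to the first $j$ eigenfunctions of $\mathcal L$ gives $\omega_j^\sigma=\omega_j(\mathcal L)$. ∎

### C.4 The Gaussian kernel on an ellipsoid

After a translation, $M=\{x^\top Ax=1\}$ with $A$ positive definite. Let $\mathbf n$ be the outer unit normal, $\Delta_A=\operatorname{Tr}(A\nabla^2)$ and $\partial_A=\mathbf n^\top A\nabla$. The equation satisfied by $\mathcal E$ is
$$h^2\Delta_AF=F.\tag{10}$$
It has a unique smooth solution in $\overline\Omega$ for any smooth boundary values.

Suppose that $\omega_1^\sigma=0$. By the Poincaré inequality, there are $f_l\in V_M$ with $f_l\to1$ and $\nabla f_l\to0$ in $L^2(\rho)$. Put $F_0=e^{|x|^2/2h}$, so that each $F_0f_l$ solves (10). For every smooth solution $U$, Green's formula gives in the limit
$$\int_M(U\partial_AF_0-F_0\partial_AU)\,dx=0 .$$
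Let $F$ solve (10) with $F=F_0$ on $M$. The same identity holds for $F$. As the boundary values of $U$ are arbitrary, $\partial_AF=\partial_AF_0$, and so $\nabla F=\nabla F_0$ on $M$.

We rule out this overdetermined problem by a maximum principle in the style of Weinberger [21]. The strong maximum principle gives $F>0$. Set $v=h\log F$ and $Q=\nabla v^\top A\nabla v$. Then
$$h\Delta_Av+Q=1\ \text{ in }\overline\Omega,\qquad\nabla v=x\ \text{ and }\ Q=1\ \text{ on }M .$$
Differentiating the first equation gives
$$h\Delta_AQ+2(A\nabla v)\cdot\nabla Q=2h\operatorname{Tr}\big((A\nabla^2v)^2\big)\ge0 .$$
So $Q\le1$ in $\Omega$, and $\partial_{\mathbf n}Q\ge0$ on $M$.

On the other hand, $\nabla v-x$ vanishes on $M$. Its Jacobian is symmetric, so $\nabla^2v=I-t\,\mathbf n\mathbf n^\top$ on $M$ for some function $t$. Since $\Delta_Av=0$ on $M$ and $d\ge2$, we get $t=\operatorname{Tr}A/(\mathbf n^\top A\mathbf n)>1$. Using $Ax=|Ax|\,\mathbf n$,
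$$\partial_{\mathbf n}Q=2\,\mathbf n^\top(\nabla^2v)Ax=2|Ax|(1-t)<0 .$$
This contradiction shows that $\omega_1^\sigma>0$, and completes the proof of Theorem 3. ∎
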